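# Noise Thresholds for a Binary Code to Be the Optimal Vector Quantizer of Its Own Noisy Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract**—The words of a binary code are sent with equal probability over a binary symmetric channel. We ask whether the code is the minimum distortion codebook of its size for the received patterns. Let $\rho=\lceil d/2\rceil\ln(N/d)/N$ and $d/N\to0$. It is shown that the answer is positive for all codes of length $N$ and distance at least $d$ up to a noise threshold $(1/4+o(1))\rho^2$. For linear codes the threshold lies between $0.67\rho^2$ and $4.17\rho^2$. In particular, a linear code with exponentially small decoding error need not be optimal. In contrast, at fixed noise and any fixed positive rate below capacity, a random linear code is the unique optimum with probability tending to one.

**Keywords**—Linear code, Vector quantization, Perfect identification, Coset leaders, Channel capacity.

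## 1. INTRODUCTION

A receiver that observes a noisy channel without knowing the code can try to recover it by clustering. Rampone [1] proposed to design a vector quantizer from the received patterns and to take its codebook as the estimate. The proposal rests on a premise, stated without proof in [1, Section 2]: a linear code is an optimal quantizer of its own noisy output. The code is assumed there to correct $E\ge N\varepsilon$ errors, where $N$ is the length and $\varepsilon$ the channel error probability.

The premise is plausible, because the nearest codeword rule minimizes the decoding error. A quantizer, however, is free to place its vectors outside the code. We consider two questions.

QUESTION 1. Up to what noise does the minimum distance guarantee that a code is the optimal quantizer of its own output?

QUESTION 2. Does a typical linear code tolerate more?

We answer the first for distance $d$ with $d/N\to0$. The threshold has order $(d/N)^2\ln^2(N/d)$, far below the correction limit $d/(2N)$. For arbitrary codes we find its asymptotic constant. For linear codes we show that the threshold is asymptotically larger by a factor between $e$ and $17$. Thus the premise is false in general. For the second question, we show that it holds for almost all long linear codes of any fixed positive rate below capacity.

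Earlier work gives approximate statements. The distortion of random linear codes on the uniform source is studied in [2], and compression of noisy data as a way of denoising in [3]. The closest result is that of Romanov, Bendory, and Ordentlich [4]. For random Gaussian mixtures, they show that capacity marks the limit for estimating the centers, in average error, from about as many samples as with labels. These results do not determine the exact minimizer of the distortion, and we know of no earlier determination of the thresholds above.

Our optimality test is the standard dual certificate for $k$-medians, applied to separated clusters in [5,6]. Our estimate for cosets adapts the entropy method of Chao and Yu [7].

In Section 2, we give tests for optimality and for its failure. In Sections 3 and 4, we treat Question 1 for arbitrary and for linear codes. In Section 5, we treat Question 2. The coset estimate is proved in the Appendix.

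## 2. DISTORTION AND SELF-OPTIMALITY

A *code* is a set $C\subseteq\mathbb F_2^N$ of $L\ge2$ words. We write $|y|$ for the Hamming weight, $V(r)$ for the number of words of weight at most $r$, and $x_+=\max(x,0)$. The distances from $y$ to the codewords, in nondecreasing order, are $d_1(y),d_2(y),\dots$.

The error pattern $Z$ has independent bits, equal to 1 with probability $\varepsilon\in(0,1/2)$. We set $\theta=\varepsilon/(1-\varepsilon)$. The pattern $y$ is received with probability $f(y)/L$, where

$$f(y)=\sum_{c\in C}\Pr(c+Z=y).$$

Up to normalization, the average distortion of a codebook $B\subseteq\mathbb F_2^N$ is

$$J(B)=\sum_y f(y)\min_{b\in B}|y+b|.$$

We call $C$ *self-optimal* at $\varepsilon$ if $J(C)<J(B)$ for every other codebook of $L$ words. We call it *suboptimal* if $J(B)<J(C)$ for some such codebook.

Suppose that a receiver knows $L$ and minimizes the sample distortion exactly. By the strong law of large numbers, as the sample grows it eventually always returns $C$ in the first case, and eventually never does in the second.

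LEMMA 1. *Let $d_1(y)\le\alpha(y)\le d_2(y)$ for all $y$, and set*

$$F(b)=\sum_y f(y)\,(\alpha(y)-|y+b|)_+ .$$

*If $F(c)>F(b)$ for all $c\in C$ and $b\notin C$, then $C$ is self-optimal.*

PROOF. For every $B$,

$$\alpha(y)-\min_{b\in B}|y+b|\le\sum_{b\in B}(\alpha(y)-|y+b|)_+,$$

with equality when $B=C$. Hence $J(B)-J(C)\ge\sum_{c\in C}F(c)-\sum_{b\in B}F(b)$. ∎

EXAMPLE 1. Take the Reed-Muller (1,3) code, used in the second test of [1], and set $z=1-2\varepsilon$. At distances $0,1,2$ from the code, $f$ takes the values

$$f_0=\frac{1+14z^4+z^8}{16}>f_1=\frac{1-z^8}{16}>f_2=\frac{1-2z^4+z^8}{16}.$$

With $\alpha\equiv2$, the corresponding values of $F$ are $2f_0+8f_1$, $f_0+2f_1+7f_2$, and $8f_1+2f_2$. The first is the largest, so this code is self-optimal at every $\varepsilon$.

LEMMA 2. *Suppose that every codeword is within distance $\Delta$ of another. If some word $b$ satisfies*

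$$G(b):=\sum_y f(y)\,(d_1(y)-|y+b|)_+>\Delta,$$

*then $C$ is suboptimal.*

PROOF. Adding $b$ to $C$ lowers $J$ by $G(b)$. Assign each pattern to a nearest word of $C\cup\{b\}$. Since $\sum_y f(y)=L$, some codeword receives $f$-mass at most 1. Delete it and assign its patterns to another codeword within distance $\Delta$. This costs at most $\Delta$. ∎

## 3. ARBITRARY CODES

### 3.1. Noise Scale

Let $\varepsilon_{\rm all}(N,d)$ be the largest $\varepsilon_0\le1/2$ such that every code of length $N$ and distance at least $d$ is self-optimal at every $\varepsilon<\varepsilon_0$. Define $\varepsilon_{\rm lin}(N,d)$ in the same way for linear codes, the competing codebooks remaining arbitrary. Set

$$E=\lceil d/2\rceil-1,\qquad \Lambda=\ln(N/d),\qquad M=(E+1)\Lambda,\qquad \rho=M/N.$$

In Sections 3 and 4, limits are taken along any sequence with $d/N\to0$, and $d$ may remain bounded. Then $\Lambda\to\infty$, $(E+1)\ln\Lambda=o(M)$, and $N\rho^2=o(d)$. For fixed $x>0$ and $\varepsilon=x^2\rho^2$, we have

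$$K:=N\sqrt\varepsilon=xM,\qquad \sqrt\varepsilon=e^{-(1+o(1))\Lambda},\qquad (1-\varepsilon)^N=e^{-o(M)}.\tag{1}$$

### 3.2. A Sufficient Condition

Let $C$ have distance at least $d$. Let $A(w,i)$ be the largest number of codewords at distance $w$ from a word $y$ with $d_1(y)\ge i$, or zero if there is no such $y$. Set

$$T(w,i)=\frac{N^i}{i!}A(w,i)\,2^{w-i}\varepsilon^w,\qquad S(\varepsilon)=\sum_{w>E}\ \sum_{0\le i<w}T(w,i).$$

The sum $S$ is nondecreasing in $\varepsilon$.

LEMMA 3. *Along a sequence of codes with $\varepsilon\le\rho^2$ and $S(\varepsilon)\to0$, the codes are eventually self-optimal.*

PROOF. Let $r=\lfloor(d-1)/4\rfloor$, so that $N\varepsilon=o(r+1)$. In Lemma 1, take $\alpha(y)=d_1(y)+1$ if $d_1(y)\le r$, and $\alpha(y)=d_1(y)$ otherwise. For $c\in C$, Markov's inequality gives

$$F(c)\ge\Pr(|Z|\le r)=1-o(1).$$

Let $b\notin C$. Expand $F(b)$ as a sum over pairs $(y,c)$, and write $i=|y+b|$ and $w=|y+c|$. A nonzero term requires $i\le d_1(y)\le w$.

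If $w\le r$, then $|b+c|\le2r$, which holds for at most one codeword $c$. Since $(1+s)_+\le2^s$ for integer $s$, these terms total at most

$$\mathbb E\,2^{|Z|-|Z+b+c|}=\left(\frac{1+3\varepsilon}{2}\right)^{|b+c|}\le\frac12+o(1).$$

If $w>r$, then $\alpha(y)\le w$. Thus $i<w$, and the term is at most $2^{w-i}\varepsilon^w$. The terms with $w>E$ therefore total at most $S(\varepsilon)$.

For $r<w\le E$, we have $A(w,i)\le1\le2^{w-r-1}$. Writing $j=w-i$, these terms total at most

$$2^{-r-1}\sum_{i\ge0}\frac{(2N\varepsilon)^i}{i!}\sum_{j\ge1}(4\varepsilon)^j=o(1).$$

Hence $F(b)\le1/2+o(1)$ uniformly in $b$, and Lemma 1 applies. ∎

### 3.3. The Threshold

THEOREM 1. *As $d/N\to0$,*

$$\varepsilon_{\rm all}(N,d)=\left(\tfrac14+o(1)\right)\rho^2.$$

PROOF. Set $\varepsilon=x^2\rho^2$. Two codewords at distance $w>E$ from $y$ cannot both differ from $y$ on the same $w-E$ positions, since they would be within distance $2E<d$. So $A(w,i)\le\binom N{w-E}$, and

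$$T(w,i)\le\frac{K^i}{i!}\,\frac{K^{w-E}}{(w-E)!}\,\varepsilon^{E/2}(2\sqrt\varepsilon)^{w-i}.\tag{2}$$

By (1),

$$S(\varepsilon)\le2\varepsilon^{(E+1)/2}e^{2K}=e^{(2x-1+o(1))M}.$$

For $x<1/2$ this tends to zero. Lemma 3 and the monotonicity of $S$ give the lower bound.

Now let $x>1/2$, $a=\lfloor K\rfloor$, and $w=2a+1$. Choose greedily a code of distance at least $2E+2$ whose words all have weight $w$. Each choice excludes

$$\sum_{i\le E}\binom wi\binom{N-w}i\le\left(\frac{ew}E\right)^E\left(\frac{eN}E\right)^E=e^{E\Lambda+o(M)}$$

words, the middle expression being 1 when $E=0$. Thus $L\ge\binom Nw e^{-E\Lambda-o(M)}$.

We apply Lemma 2 with $b=0$ and $\Delta=2w$. Every word $y$ of weight $a$ has $d_1(y)\ge a+1$. Each codeword produces $\binom wa$ such words by losing $a+1$ of its ones. By (1) and Stirling's formula,

$$G(0)\ge L\binom wa\varepsilon^{a+1}(1-\varepsilon)^N\ge\frac{K^{2a+1}\sqrt\varepsilon}{a!\,(a+1)!}\,e^{-E\Lambda-o(M)}=e^{(2x-1+o(1))M}.$$

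This eventually exceeds $2w=O(M)$, so the code is suboptimal. ∎

## 4. LINEAR CODES

### 4.1. Low Weight Words in a Coset

The preceding construction places very many codewords on a sphere with empty interior. Linearity limits this possibility. For a linear code, let $p_w(y)$ be the probability that a sum of $w$ independent, uniformly chosen unit vectors lies in $y+C$. The coset then has at most $N^wp_w(y)/w!$ words of weight $w$.

LEMMA 4. *Let $C$ be linear, with distance at least $d$. Let $w>2E$, $w\ge2$, and $p_w(y)>0$. Setting $\eta=p_{w-2}(y)/p_w(y)$, we have*

$$\ln p_w(y)\le-E\Lambda-\sum_{v=2E+1}^w\ln\frac wv+2E+2w\sqrt\eta .\tag{3}$$

The proof is given in the Appendix. Taking $E=\eta=0$ shows that a coset of minimum weight $w$ has at most $(N/w)^w$ words of that weight. This special case can also be deduced from the hypergraph Turán theorem of [7]. We need in addition the dependence on the distance, and on weights above the minimum.

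### 4.2. Codes with a Deep Hole

LEMMA 5. *Let $C_1$ be a linear code of codimension $\kappa$. Choose $m=2a+1$ disjoint blocks of $\ell$ coordinates, with $\kappa+m<N$. Let $C$ consist of the words of $C_1$ having even weight on every block. Then $C$ is suboptimal whenever*

$$2^{-\kappa}(1-\varepsilon)^N\binom ma\,\ell\theta\left[\ell^2\theta\left(1+\theta\binom\ell2\right)\right]^a>\kappa+m+1.\tag{4}$$

PROOF. By the Singleton bound and linearity, Lemma 2 can be used with $\Delta=\kappa+m+1$.

Let $\omega(y)$ count the blocks on which $y$ has odd weight. Then $d_1(y)\ge\omega(y)$, so

$$G(b)\ge\mathbb E\sum_{u\in b+C}(\omega(Z)-|Z+u|)_+ .$$

The words that are odd on every block form at most $2^\kappa$ cosets of $C$. Summing over these cosets and setting $z=Z+u$, we obtain

$$2^\kappa\max_bG(b)\ge\mathbb E\sum_z(\omega(Z)-|z|)_+,$$

where $z$ has the parity opposite to that of $Z$ on every block.

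Keep only the pairs $(Z,z)$ that vanish outside the blocks, have weights $(1,0)$ on $a+1$ blocks, and have weights $(0,1)$ or $(1,2)$ on each of the other $a$ blocks. For all of them, $\omega(Z)-|z|=1$. Their contribution is

$$(1-\varepsilon)^N\binom ma(\ell\theta)^{a+1}\left(\ell+\ell\theta\binom\ell2\right)^a.$$

Thus $\max_bG(b)$ is at least the left side of (4). ∎

EXAMPLE 2. Let $C_1$ be the Hamming code of length $255$, and take $\varepsilon=1/256$, $m=15$, and $\ell=17$. The left side of (4) exceeds $2^{-8}e^{-1}\cdot429\,(391/225)^7>29$, while the right side is $24$. So $C$ is suboptimal, although it corrects $E=1>N\varepsilon$ errors, as required in [1].

### 4.3. The Threshold

THEOREM 2. *As $d/N\to0$,*

$$\left(\frac e4-o(1)\right)\rho^2\le\varepsilon_{\rm lin}(N,d)\le\left(\frac2{\ln^22}+o(1)\right)\rho^2 .$$

*If also $\ln d=o(\ln N)$, the upper constant can be replaced by $1/(2\ln^22)<1.05$.*

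PROOF. *Lower bound.* Fix $x<\sqrt e/2$, so that $x<1$, and set $\varepsilon=x^2\rho^2$. By Lemma 3 and monotonicity, it suffices to prove $S(\varepsilon)\to0$. We divide the terms into three groups.

(a) By (2), the terms with $w-i\ge2E+2$ total at most

$$e^{2K}(2\sqrt\varepsilon)^{2E+2}=e^{(2x-2+o(1))M}.$$

(b) Let $w_0=M/\sqrt\Lambda$. We have $\sum_{i\le w_0}K^i/i!\le(eK/w_0)^{w_0}=e^{o(M)}$. By (2), the terms with $w\le w_0$ total at most $e^{-M+o(M)}$.

(c) The remaining terms satisfy $w>(E+1)\sqrt\Lambda$ and $w-i<2E+2$. The following estimates are uniform in this range.

Take $y$ with $d_1(y)\ge i$ and $p_w(y)>0$. Starting from $v=w$, replace $v$ by $v-2$ as long as $p_{v-2}(y)>p_v(y)/\Lambda$. Since $p_v(y)=0$ for $v<i$, the process stops after at most $E$ steps, at some $v=(1-o(1))w$. Then $p_w(y)\le\Lambda^Ep_v(y)$, and Lemma 4 applies at $v$ with $\eta\le1/\Lambda$.

Since $v\to\infty$ and $E/v\to0$, comparison with $\int_0^1\ln(1/s)\,ds=1$ shows that the sum in (3) is $(1-o(1))w$. Also $E\ln\Lambda=o(w)$. Hence

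$$p_w(y)\le e^{-E\Lambda-(1-o(1))w}.$$

Using $w\ge(w+i)/2$, we get

$$T(w,i)\le2\sqrt\varepsilon\,e^{-E\Lambda}\,\frac{K^i}{i!}\,\frac{K^w}{w!}\,e^{-(1-o(1))(w+i)/2}.$$

These terms total at most $\exp\big((2x/\sqrt e-1+o(1))M\big)$.

All three bounds tend to zero.

*Upper bound.* Set $\varepsilon=x^2\rho^2$. In Lemma 5, take $\ell=\lceil\sqrt{2/\varepsilon}\,\rceil$, and let $m$ be the largest odd integer not exceeding $N/\ell$. Then $m=(1+o(1))K/\sqrt2$ and $\ell\theta=e^{-(1+o(1))\Lambda}$. The bracket in (4) tends to 4, and $\binom ma=(4+o(1))^a$. The logarithm of the left side of (4) is therefore

$$(\sqrt2\ln2)\,xM-\Lambda-\kappa\ln2+o(M).\tag{5}$$

The Varshamov bound [8] supplies $C_1$ with distance at least $2E+2$ and $2^\kappa\le2V(2E)$. This gives $\Lambda+\kappa\ln2\le2M+o(M)$. For $x>\sqrt2/\ln2$, the quantity (5) is at least a positive multiple of $M$, whereas $\kappa+m+1=O(M)$. Thus $C$ is suboptimal.

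If $\ln d=o(\ln N)$, take instead a shortened extended BCH code [8], with distance at least $2E+2$ and $\kappa\le E\lceil\log_2N\rceil+1$. Now $\Lambda+\kappa\ln2\le M+o(M)$, so $x>1/(\sqrt2\ln2)$ suffices. ∎

In particular, fix a sufficiently small $\delta>0$ and let $d=\lceil\delta N\rceil$. For all large $N$, the proof gives a linear code of distance at least $d$ that is suboptimal at $\varepsilon=5\rho^2<\delta/4$. By the Chernoff bound, its decoding error probability is exponentially small in $N$.

## 5. CONSTANT NOISE

### 5.1. A Second Certificate

We now fix $\varepsilon$ and set

$$\beta=2\sqrt{\varepsilon(1-\varepsilon)},\qquad t=2/\ln(1/\theta),\qquad \alpha=\min(d_1+t,\,d_2).$$

Suppose that $d_1(y)\le r$ for all $y$, and define

$$\psi(u)=\mathbb E\,\big(t+\min(|Z|,r)-|Z+u|\big)_+ .$$

For every word $b$ and every codeword $c$,

$$F(b)\le\sum_{u\in b+C}\psi(u),\qquad F(c)\ge t\Pr(|Z|\le r)-\sum_{u\in c+C,\ u\ne0}\psi(u).\tag{6}$$

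The first inequality follows from $\alpha(c+Z)\le t+\min(|Z|,r)$. For the second, let $n$ be the distance from $c+Z$ to $C\setminus\{c\}$. Then $\alpha(c+Z)\ge\min(|Z|+t,n)$, so

$$\alpha(c+Z)-|Z|\ge t-\sum_{u\in c+C,\ u\ne0}(t+|Z|-|Z+u|)_+ .$$

It remains to integrate over the event $|Z|\le r$.

For $u\ne0$, let $s$ be a sum of $|u|$ independent uniform signs. A change of measure gives

$$\psi(u)\le\mathbb E\,(t+|Z|-|Z+u|)_+=t\beta^{|u|}\,\mathbb E\big[(1+s/t)_+e^{-s/t}\big]\le\gamma t\beta^{|u|},\tag{7}$$

where $\gamma<1$ depends only on $\varepsilon$. Indeed, the function in brackets equals 1 at $s=0$ and is bounded by a constant less than 1 at the other integers, while $\Pr(s=0)\le1/2$.

### 5.2. Random Linear Codes

Let $h$ be the binary entropy function in natural units.

THEOREM 3. *Fix $0<\varepsilon<\delta<1/2$ and $\delta_0>0$. Consider a sequence of codes with $N\to\infty$ and distance at least $\delta_0N$. Suppose that, for some integers $r=\delta N+o(N)$, every ball of radius $r$ contains at least one and at most $Q=e^{o(N)}$ codewords. Then the codes are eventually self-optimal at $\varepsilon$.*

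PROOF. We claim that, uniformly in $b$,

$$\sum_{u\in b+C,\ |u|\ge\delta_0N/2}\psi(u)\to0.\tag{8}$$

At most one word of $b+C$ is omitted from this sum. So (6)–(8) give $F(c)\ge t-o(1)$ for $c\in C$, and $F(b)\le\gamma t+o(1)$ for $b\notin C$. The theorem then follows from Lemma 1.

At most $2Q$ words of $b+C$ have weight at most $r$ or at least $N-r$. By (7), they contribute at most $2Qt\beta^{\delta_0N/2}=o(1)$ to (8).

For $r<v<N-r$, let $n_v$ be the number of words of weight $v$ in $b+C$. We show that

$$n_v\le\binom Nv e^{-Nh(\delta)+o(N)}.\tag{9}$$

Let $\delta'=(r-\sqrt N)/N$. Take independent words $U,U'$ with independent bits. The bits of $U'$ have mean $\delta'$, and the common mean of the bits of $U$ is chosen so that those of $U+U'$ have mean $v/N$. Let $H$ be the event that $|U'|$ is within $\sqrt N$ of $\delta'N$. Conditioning on $U$ gives

$$\Pr(U+U'\in b+C,\ H)\le Qe^{-Nh(\delta)+o(N)}.$$

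On the other hand, each word $u$ of weight $v$ satisfies

$$\Pr(U+U'=u)=e^{-Nh(v/N)}\ge\frac1{(N+1)\binom Nv}.$$

Given $U+U'=u$, the bits of $U'$ are independent. Their sum still has mean $\delta'N$, because $v$ is the mean weight of $U+U'$. By Chebyshev's inequality, $H$ has conditional probability at least $3/4$. This proves (9).

Since $\psi(u)$ depends only on $|u|$, the remaining part of (8) is at most

$$e^{-Nh(\delta)+o(N)}\sum_{u\in\mathbb F_2^N}\psi(u)\le e^{-Nh(\delta)+o(N)}(N+t)\,\mathbb E\,V\big(\min(|Z|,r)+t\big).$$

Choose $\varepsilon<\varepsilon_1<\delta$. The last expression is at most

$$e^{o(N)}\left(e^{-N(h(\delta)-h(\varepsilon_1))}+\Pr(|Z|>\varepsilon_1N)\right),$$

which tends to zero by the Chernoff bound. ∎

COROLLARY 1. *Fix $\varepsilon\in(0,1/2)$ and $0<R<1-h(\varepsilon)/\ln2$. A uniformly random linear code of dimension $\lfloor RN\rfloor$ is self-optimal at $\varepsilon$ with probability tending to one.*

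PROOF. Define $\delta\in(\varepsilon,1/2)$ by $h(\delta)=(1-R)\ln2$. For each fixed small $\tau>0$, the following hold with probability tending to one:

1. the distance is at least $\delta N/2$, by the Gilbert-Varshamov argument;
2. the covering radius is at most $(\delta+\tau)N$ [9];
3. every ball of radius $(\delta-\tau)N$ contains at most $O_\tau(1)$ codewords [10].

A ball of radius $(\delta+\tau)N$ is covered by $V(2\tau N+1)$ balls of radius $(\delta-\tau)N$. For large $N$, it therefore contains between 1 and $e^{Nh(3\tau)}$ codewords. Letting $\tau\to0$ sufficiently slowly gives the hypotheses of Theorem 3. ∎

## 6. CONCLUSIONS

Reliable decoding does not make a code the optimal quantizer of its own output. A word far from the code can collect rare patterns from so many codewords that it is worth more than one of them. For $d/N\to0$, this mechanism gives the asymptotically exact threshold for arbitrary codes, and its order for linear codes. Random linear codes avoid it at all fixed positive rates below capacity.

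The counterexamples concern perfect identification. They replace a single codeword, and the improvement in average distortion can be very small. They do not exclude approximate identification in the sense of [1].

Two problems remain open. The first is the exact constant for linear codes, which for $\ln d=o(\ln N)$ we have placed between $0.67$ and $1.05$. The second is the behaviour of random linear codes above capacity, since we have not proved a converse to Corollary 1.

## APPENDIX

We prove Lemma 4. As in [7], we compare conditional entropies by mixing conditional distributions. Here their overlap is measured exactly by $\eta$, and the inequalities are averaged over the cycles of a random permutation.

PROOF. All sums of vectors are taken modulo $C$. Let $I_1,\dots,I_w$ be independent uniform indices, conditioned on $e_{I_1}+\dots+e_{I_w}=y$. Their joint law is exchangeable. Let $\sigma_v$ be the sum of the first $v$ vectors, and let $\langle\cdot\rangle$ denote the average over $l\in\{1,\dots,N\}$. When $p_v(\sigma)>0$, set

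$$q_v(\sigma,l)=\frac{p_{v-1}(\sigma+e_l)}{p_v(\sigma)}.$$

Given $\sigma_v=\sigma$, the index $I_v$ equals $l$ with probability $q_v(\sigma,l)/N$. Thus $\langle q_v(\sigma,l)\rangle=1$, and

$$D_v:=\mathbb E\langle q_v(\sigma_v,l)\ln q_v(\sigma_v,l)\rangle=\mathbb E\ln\frac{p_{v-1}(\sigma_{v-1})}{p_v(\sigma_v)}.$$

Since $p_{2E}$ is the convolution of $p_E$ with itself, the Cauchy-Schwarz inequality gives $p_{2E}(\sigma)\le p_{2E}(0)$. As $2E<d$, a sum of $2E$ unit vectors lies in $C$ only if its indices can be matched in equal pairs. So $p_{2E}(0)\le(2E-1)!!\,N^{-E}\le e^{-E\Lambda}$. Telescoping gives

$$\ln p_w(y)\le-E\Lambda-\sum_{v=2E+1}^wD_v.\tag{10}$$

Fix disjoint nonempty subsets of $\{1,\dots,w\}$, of sizes $v_1,v_2,\dots$. Let $s_a$ be the sum of the vectors $e_{I_k}$ with $k$ in the $a$th subset, and set

$$\lambda_a=v_a/w,\qquad X_a(l)=\lambda_a\,q_{v_a}(s_a,l),\qquad X=\sum_aX_a.$$

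For two different subsets $a,a'$, of sizes $v,v'$, we have

$$\mathbb E\,X_a(l)X_{a'}(l)=\frac{\lambda_a\lambda_{a'}}{p_w(y)}\sum_{\sigma,\sigma'}p_{v-1}(\sigma+e_l)\,p_{v'-1}(\sigma'+e_l)\,p_{w-v-v'}(y+\sigma+\sigma')=\lambda_a\lambda_{a'}\eta.\tag{11}$$

The sum may run over all cosets, because $p_v(\sigma)=0$ implies $p_{v-1}(\sigma+e_l)=0$. The last equality uses $e_l+e_l=0$.

The inequalities $X-1\le X\ln X$ and $\ln(1+u)\le\sqrt u$ give

$$X-1\le\sum_aX_a\ln X_a+\sum_a\sqrt{X_a(X-X_a)}.$$

Apply $\mathbb E\langle\cdot\rangle$ to both sides. By exchangeability, (11), and the concavity of the square root,

$$\sum_a\lambda_a-1\le\sum_a\lambda_a(D_{v_a}+\ln\lambda_a)+\sqrt\eta\sum_a\sqrt{\lambda_a}.\tag{12}$$

Now take as subsets the cycles of length greater than $2E$ of a uniformly random permutation of $\{1,\dots,w\}$. The expected number of cycles of length $v$ is $1/v$. Averaging (12), and using $\sum_{v\le w}(vw)^{-1/2}\le2$, we obtain

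$$-\frac{2E}w\le\frac1w\sum_{v=2E+1}^w\left(D_v-\ln\frac wv\right)+2\sqrt\eta .$$

Together with (10), this gives (3). ∎
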